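\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newcommand{\B}{\mathsf{B}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\ins}{\mathsf{ins}}
\newcommand{\del}{\mathsf{del}}
\newcommand{\adopt}{\mathsf{adopt}}
\newcommand{\drop}{\mathsf{drop}}
\newcommand{\stops}{\mathbf{stops}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\p}[1]{\mathit{#1}}

\title{Blind Commitment and the Limit of Decidability for\\
Guarded First-Order Agents with Growing Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The agent language GOAL and its temporal logic were defined for propositional
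beliefs and goals, with parameters and quantifiers left open. We study
first-order GOAL agents that insert beliefs, create objects and adopt goals, but
never delete a belief or drop an unachieved goal. Their actions are
\emph{guarded}: the parameters come from one atom of a belief or goal. There is
no bound on the number of objects, beliefs or pending goals. We prove that
verifying termination and temporal properties, with guarded quantifiers in
front, on all weakly fair traces is 2EXPTIME-complete. We then determine which
monadic second-order tests on the belief base can be added. For a class of tests
closed under renaming of predicates, verification is decidable if and only if
every test changes its value boundedly often on growing belief bases of each
fixed treewidth. A first-order test has this property exactly when, at each
fixed treewidth, it is a Boolean combination of conjunctive belief conditions
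with equalities and inequalities. Dropping goals or deleting beliefs, even
propositional ones, makes verification undecidable.
\end{abstract}

\section{Verifying Goal-Oriented Agents}

Logics of agency describe an agent by what it believes, what it wants, and how
firmly it holds on to what it wants \cite{CL}. One reason for building these
notions into a programming language is the hope of proving that programs do
what they are meant to do. De Boer, Hindriks, van der Hoek and Meyer \cite{GOAL}
designed GOAL for this purpose. Its goals are formulas. Its programs are sets of
conditional actions, scheduled fairly as in UNITY \cite{CM}. By default its
agents are \emph{blindly committed}, so that a goal disappears just when it
comes to be believed.

That theory is propositional. Its authors point to constraint systems with
conjunction and existential quantification as a richer language for beliefs and
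goals, and they ask for parameter passing and for a programming logic with
quantifiers. These additions change the verification problem. An agent can now
receive any number of tasks, and its work can create objects that give rise to
further goals.

Several approaches to verification avoid this growth. Model checking of GOAL
explores a finite state space \cite{JHR}. Results for first-order action
theories and data-aware processes bound the number of objects in a state or a
run \cite{DLP,BCDDM}, allow finitely many ground actions \cite{ZC}, or sharply
restrict how accumulated facts are queried \cite{DHPV}. Dynamic pushdown
networks do grow without bound, and their reachability problem stays decidable
under \emph{stable} constraints, which remain true once they hold \cite{BMT}.
Having a goal, however, is not a stable condition.

The closest work comes from database theory. An existential rule that is applied
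only while its head is false is a conditional action with condition
$\B\,\p{body}\wedge\neg\B\,\p{head}$. Gogacz, Marcinkowski and Pieris \cite{GMP}
decide termination of this \emph{restricted chase} for guarded rules with one
atom in the head, where fairness can be disregarded. Gerlach et al.\ \cite{GLMO}
allow several head atoms, where it cannot, for rules with one body atom. For
arbitrary rules, fair termination is $\Pi^1_1$-complete \cite{CGLT}. These
papers concern one form of condition and one property. The first two quantify
over all initial databases, whereas our initial state is part of the input.

In this paper we consider guarded first-order agents whose basic actions insert
beliefs and adopt goals. We establish three results about them.
\begin{enumerate}
\item With arbitrary Boolean conditions on beliefs and goals, verification on
fair traces is 2EXPTIME-complete (Theorem~\ref{thm:dec}). Specifications may
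require termination and may put guarded quantifiers in front of temporal
formulas.
\item A class of monadic second-order tests, closed under renaming, can be added
without losing decidability if and only if its members are \emph{steady}. This
means that they change value boundedly often as a belief base of bounded
treewidth grows (Theorem~\ref{thm:dich}).
\item At each fixed treewidth, a steady first-order test is a Boolean
combination of belief conditions with equalities and inequalities
(Theorem~\ref{thm:fo}).
\end{enumerate}
So, for these agents, the form of condition chosen in \cite{GOAL} is maximal.
Apart from comparing objects, a first-order test on beliefs either adds nothing
or, used with renamed copies of itself, destroys decidability.

The positive results rest on one feature of blind commitment. An agent has a
goal from the moment it first wants it until the moment it first believes it.
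We record only how such moments are ordered locally, and we characterise the
local orders that come from a single execution. Some tools are borrowed. A fixed
tree of possible steps, ordered so that each step has finitely many
predecessors, is used in \cite{GMP}. Local order types are familiar from
constraint temporal logic \cite{DD}. We turn tree automata into Horn rules in
the manner of \cite{GK}. The third result is a preservation theorem in the
spirit of Atserias, Dawar and Grohe \cite{ADG}, who use locality to bound the
minimal models of sentences preserved under extensions.

\section{The Programming Language GOAL with Parameters}

\subsection{Mental States}

We fix a supply of predicates of every arity, including zero, and a countably
infinite set of \emph{names}. A \emph{fact} is an atom whose arguments are
names. The language $\La$ consists of the formulas $\exists\bar z\,\alpha$,
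where $\alpha$ is a non-empty conjunction of atoms over variables. Substituting
names for the free variables gives a \emph{sentence}.

Consequence is classical, with names read as constants. Thus a set of sentences
entails $\psi$ iff the atoms of $\psi$ can be mapped, fixing all names, into the
atoms of the premises with their bound variables renamed apart \cite{ChM}. In
particular, every name of $\psi$ then occurs in a premise. All sets of sentences
are consistent, so the consistency requirements of \cite{GOAL} hold
automatically.

\begin{definition}[mental state]
A mental state $\langle\Sigma,\Gamma\rangle$ consists of a finite set $\Sigma$
of facts, the \emph{belief base}, and a set $\Gamma$ of sentences, the
\emph{goal base}. No member of $\Gamma$ follows from $\Sigma$. If
$\gamma\in\Gamma$, $\gamma\models\psi$ and $\Sigma\not\models\psi$, then
$\psi\in\Gamma$.
\end{definition}

A programmer may want to ask more of the belief base than whether it entails a
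sentence. We provide for this with monadic second-order logic (MSO).

\begin{definition}[mental state formula]
A \emph{test} is an MSO formula $\theta(\bar x)$ with equality and without
names. To evaluate $\theta(\bar a)$ in $\Sigma$, take the facts of $\Sigma$
whose predicates occur in $\theta$, with the names of these facts and of
$\bar a$ as the domain. A \emph{mental state formula} is a Boolean combination
of tests and of formulas $\B\phi$ and $\G\phi$ with $\phi\in\La$. Here
$\B\phi(\bar a)$ holds iff $\Sigma\models\phi(\bar a)$, and $\G\phi(\bar a)$
holds iff $\phi(\bar a)\in\Gamma$.
\end{definition}

\subsection{Guarded Agents}

A \emph{guard} for the variables $\bar x$ is a formula $\B\phi(\bar x)$ or
$\G\phi(\bar x)$ such that one atom of $\phi$ contains all of $\bar x$. The rest
of $\phi$ is unrestricted. We count $\mathsf{true}$ as a guard for the empty
list.

\begin{definition}[guarded agent]
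A \emph{conditional action} $b(\bar x)$ has the form
$\kappa\rightarrow do(\ins(\phi))$ or $\kappa\rightarrow do(\adopt(\phi))$,
with free variables among $\bar x$. Here $\phi\in\La$, and the \emph{condition}
$\kappa$ is a mental state formula with a guard for $\bar x$ as a conjunct. A
\emph{guarded agent} consists of finitely many conditional actions, a belief
base $\Sigma_0$ and finitely many \emph{initial goals}. Its initial goal base
contains the sentences that follow from some initial goal but not from
$\Sigma_0$.
\end{definition}

\subsection{The Operational Semantics}

A \emph{ground action} is an instance $b(\bar a)$. Each ground action has its
own names for the objects that it creates. Formally, names are ground terms,
with a function symbol $f_{b,z}$ for each bound variable $z$ of the formula
inserted by $b$. The initial state uses only constants.

\begin{definition}[execution]
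Executing $b(\bar a)$ in $\langle\Sigma,\Gamma\rangle$ has the following effect.
\begin{itemize}
\item For $\ins(\exists\bar z\,\alpha)$, the atoms of $\alpha$ are added to
$\Sigma$, with $\bar a$ for $\bar x$ and $f_{b,z}(\bar a)$ for each $z$. All
goals entailed by the new belief base are removed.
\item For $\adopt(\phi)$, the consequences of $\phi(\bar a)$ that do not follow
from $\Sigma$ are added to $\Gamma$.
\end{itemize}
\end{definition}

Adopting a believed sentence has no effect. This agrees with \cite{GOAL}, where
such an action is disabled and scheduling it gives an idle step.

\begin{definition}[fair trace]
A \emph{trace} is a sequence $s_0,b_0,s_1,b_1,\dots$ of mental states and ground
actions, starting in the initial state. If the condition of $b_i$ holds in
$s_i$, then $b_i$ is \emph{executed} and yields $s_{i+1}$. Otherwise
$s_{i+1}=s_i$. The trace is \emph{fair} if every ground action occurs in it
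infinitely often.
\end{definition}

This is the weak fairness of \cite{GOAL}, applied to each instance of a
conditional action. Every finite prefix of a trace extends to a fair trace.

\subsection{Mental States and Steadiness}

A \emph{tree decomposition} of a belief base is a tree of sets of names, called
\emph{bags}, such that the names of each fact lie in one bag and the bags
containing any given name are connected. The base has \emph{width} (treewidth)
at most $w$ if bags of size at most $w+1$ suffice.

\begin{definition}[steady test]
A test $\theta$ is \emph{steady} if for every $w$ there is a $k$ such that, for
all $\bar a$, the value of $\theta(\bar a)$ changes at most $k$ times along any
chain $\Sigma_1\subseteq\dots\subseteq\Sigma_m$ of belief bases of width at most
$w$.
\end{definition}

We shall use the classical decomposition into differences of monotone
properties, which goes back to Hausdorff. For a property $P$ of finite sets, let
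$P^j(X)$ say that there is a chain $X_1\subseteq\dots\subseteq X_j\subseteq X$
in which $P(X_i)$ holds exactly for odd $i$.

\begin{lemma}[Difference Lemma]\label{lem:diff}
Each $P^j$ is preserved under enlarging $X$. If $P^{k+1}(X)$ fails, then $P(X)$
is equivalent to
$\bigvee_{j\le k,\ j\text{ odd}}\bigl(P^j(X)\wedge\neg P^{j+1}(X)\bigr)$.
\end{lemma}
\begin{proof}
The first claim is immediate, and $P^{j+1}$ implies $P^j$. Take a longest chain
of the stated kind, of length $j\ge0$. Since $X$ cannot be appended to it,
$P(X)$ holds iff $j$ is odd.
\end{proof}

\section{An Ordering Assistant Example}\label{sec:ex}

The shopping agent of \cite{GOAL} buys two given books. The following assistant
takes any number of orders. Let $\p{bought}(x)$ abbreviate
$\exists c\,(\p{Cart}(x,c)\wedge\p{Paid}(c))$, and let
$\Sigma_0=\{\p{Order}(o)\}$.
\begin{align*}
\B\,\p{Order}(x)\wedge\neg\B\,\p{Closed}
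 &\rightarrow do(\ins(\exists y\,(\p{Next}(x,y)\wedge\p{Order}(y))))\\
\mathsf{true}&\rightarrow do(\ins(\p{Closed}))\\
\B\,\p{Order}(x)&\rightarrow do(\adopt(\p{bought}(x)))\\
\G\,\p{bought}(x)\wedge\neg\B\,\exists c\,\p{Cart}(x,c)
 &\rightarrow do(\ins(\exists c\,\p{Cart}(x,c)))\\
\B\,\p{Cart}(x,c)\wedge\G\,\p{bought}(x)&\rightarrow do(\ins(\p{Paid}(c)))
\end{align*}
The first two actions represent the user. On a fair trace the list of orders is
eventually closed, every order is bought, and the agent comes to rest. No bound
on the number of pending goals holds for all fair traces.

The test ``$y$ is reachable from $x$ along $\p{Next}$'' is monotone and hence
steady. ``There are exactly three orders'' is also steady. ``Every order has a
cart'' is not, since orders and carts can be added in turn.

\section{Logic for Guarded Agents}

We first define the properties to be verified. The remaining subsections replace
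fair traces by labellings of a fixed tree.

\subsection{Temporal Logic}

\emph{Temporal formulas} are built from mental state formulas with $\neg$,
$\wedge$ and the weak $\mathbf{until}$ of linear temporal logic. The operators
$\Box$, $\Diamond$, $\mathbf{unless}$ and $\mathbf{ensures}$ are abbreviations,
as in \cite{GOAL}. Formulas are evaluated at the start of a trace. Their truth
is unaffected by \emph{stuttering}, that is, by finite repetition of states.

\begin{definition}[specification]
A \emph{specification} is a Boolean combination of the assertion $\stops$, which
says that the mental state is eventually constant, and of closed formulas
\[
\forall\bar x\,\bigl(\Diamond g(\bar x)\rightarrow\chi(\bar x)\bigr),
\]
where $g$ is a guard for $\bar x$ and $\chi$ is a temporal formula. The
\emph{verification problem} asks whether all fair traces of a given guarded
agent satisfy a given specification.
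\end{definition}

The assistant of Section~\ref{sec:ex} satisfies
$\stops\wedge\forall x\,(\Diamond\B\,\p{Order}(x)\rightarrow
\Diamond\B\,\p{bought}(x))$.

\subsection{The Action Tree}

\begin{definition}[action tree]
The root $r$ has as its bag $N(r)$ the names of $\Sigma_0$ and of the initial
goals. The children of a node $u$ are the ground actions $v=b(\bar a)$ such that
$\bar a$ lies in $N(u)$ and, unless $u=r$, contains a name created by $u$. The
bag $N(v)$ consists of $\bar a$ and the names $f_{b,z}(\bar a)$, which $v$
\emph{creates}.
\end{definition}

Every name in a bag is initial or is created by that node or an ancestor. It
follows that a ground action occurs at most once in the tree, and that the bags
containing a given name are connected. If $\bar a$ lies in some bag, then
$b(\bar a)$ is a node: it is a child of the topmost node whose bag contains
$\bar a$.

The \emph{shape} of $b(\bar a)$ is $b$ together with the pattern of equalities
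in $\bar a$. The root has a shape of its own. We list each bag with the
parameters first and the created names last. The shape of a node then determines
its list of children, their shapes, and which positions of their bags hold which
of its names. The action tree is therefore a regular tree of bounded degree.

Say that the root inserts $\Sigma_0$ and adopts the initial goals. For a finite
set $X$ of nodes, let $\Sigma(X)$ be the set of facts inserted by its members.
The bags decompose $\Sigma(X)$, so its width is bounded independently of $X$. A
sentence is \emph{wanted} in $X$ if it follows from a single sentence adopted by
a member of $X$. Put
\[
s(X)=\bigl\langle\Sigma(X),\
\{\psi\mid\psi\text{ is wanted in }X\text{ and }\Sigma(X)\not\models\psi\}
\bigr\rangle .
\]

\begin{definition}[schedule]
A \emph{schedule} is a finite or infinite sequence $v_0=r,v_1,\dots$ of distinct
nodes. Write $X_i=\{v_0,\dots,v_i\}$, and keep $X_i$ constant after the end of a
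finite schedule. The schedule is \emph{legal} if the condition of each $v_{i+1}$
holds in $s(X_i)$. It is \emph{fair} if the condition of each node outside it
fails in $s(X_i)$ for infinitely many $i$.
\end{definition}

\begin{lemma}\label{lem:sched}
Up to stuttering, the state sequences of fair traces are exactly the sequences
$s(X_0),s(X_1),\dots$ of legal fair schedules. The trace satisfies $\stops$ iff
the schedule is finite.
\end{lemma}
\begin{proof}
If a guard holds of $\bar a$ in $s(X)$, then $\bar a$ occurs in one inserted
fact or one adopted sentence, and so lies in a bag. Hence only nodes can be
executed in $s(X)$. Because beliefs only grow, executing $v$ in $s(X)$ gives
$s(X\cup\{v\})$. In particular, a second execution of $v$ has no effect.

Given a fair trace, list the nodes in the order of their first execution. This
schedule is legal. A node outside it occurs infinitely often in the trace with a
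false condition, so the schedule is fair.

Conversely, take a legal fair schedule and enumerate all ground actions. In
state $s(X_i)$, first schedule those of the first $i$ ground actions that belong
to $X_i$ or have a false condition. Then schedule $v_{i+1}$, if it exists. Every
ground action occurs infinitely often in the resulting trace.

Finally, each state mentions finitely many names and so permits finitely many
ground actions. An eventually constant trace therefore has a finite schedule.
The converse is clear.
\end{proof}

\subsection{Networks}

A condition can depend on facts inserted far away in the tree. We next show that
this dependence can be carried by local Horn rules.

\begin{definition}[network]
A \emph{network} gives each node $v$ a finite set $K(v)$ of \emph{flags} and a
set of rules $P\Rightarrow c$ with $P\cup\{c\}\subseteq K(v)$. The nodes holding
any one flag are connected. Each $K(v)$ contains a flag $e_v$ held by no other
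node, and two flags $0$ and $\infty$ held by all nodes. None of these three is
the conclusion of a rule. $\Cl(X)$ is the least set that contains $0$ and the
$e_v$ with $v\in X$, and is closed under the rules of all nodes.

The network is \emph{regular} if the flags at each node can be numbered so that
its shape determines its rules and the flags it shares with each child.
\end{definition}

\begin{lemma}[Network Lemma]\label{lem:net}
Given a guarded agent and a specification whose tests are steady, one can
compute a regular network with the following property. Let $\kappa$ be a mental
state formula of the input and $\bar a$ a tuple over $N(v)$. For finite $X$, the
truth of $\kappa(\bar a)$ in $s(X)$ is a Boolean function of $\Cl(X)\cap K(v)$,
computable from the shape of $v$ and the positions of $\bar a$. If there are no
tests, the construction takes exponential time.
\end{lemma}
\begin{proof}
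\emph{Beliefs and goals.} Let $n$ be the size of the input. Put into $K(v)$ every
sentence $\psi$ with at most $n$ atoms that uses predicates of the input, names
from $N(v)$, and bound variables from a fixed stock of $n^2$. Add a second flag
$\W\psi$ for each of them. The nodes holding such a flag are those whose bags
contain its names, so they are connected. The rules at $v$ are:
\begin{itemize}
\item $e_v\Rightarrow\psi$, for each fact $\psi$ inserted by $v$;
\item $e_v\Rightarrow\W\psi$, if $\psi$ follows from a sentence adopted by $v$;
\item $P\Rightarrow\psi$, if $P$ is a set of at most $n$ sentences entailing
$\psi$.
\end{itemize}
There are exponentially many shapes, and exponentially many children, flags and
rules per shape. All can be listed in exponential time.

If a sentence adopted by $u$ entails $\psi$, the names of $\psi$ lie in $N(u)$.
So $\W\psi\in\Cl(X)$ iff $\psi$ is wanted in $X$. Every sentence in $\Cl(X)$
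follows from $\Sigma(X)$. For the converse we show, by induction on the size of
a finite connected set $U$ of nodes, that
\[
v\in U,\quad \psi\in K(v),\quad \Sigma(X\cap U)\models\psi
\qquad\text{imply}\qquad\psi\in\Cl(X).
\]
Map $\psi$ into $\Sigma(X\cap U)$, and assign each fact of the image to a node
of $X\cap U$ that inserts it. Consider a component $U'$ of $U\setminus\{v\}$
that receives some facts, and let $u$ be its node adjacent to $v$. Conjoin these
facts and replace the names outside $N(v)$ by bound variables. Call the result
$\psi'$. By connectedness its names lie in $N(v)\cap N(u)$, so
$\psi'\in K(v)\cap K(u)$. By induction, $\psi'\in\Cl(X)$. A name outside $N(v)$
occurs in at most one component. Hence the sentences $\psi'$ and the facts
assigned to $v$ together entail $\psi$, and a rule at $v$ applies.

Thus $\B\psi$ holds iff $\psi\in\Cl(X)$, and $\G\psi$ holds iff
$\W\psi\in\Cl(X)$ and $\psi\notin\Cl(X)$.

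\emph{Tests.} Fix a test $\theta$ and a tuple of bag positions. Let $P_v(X)$ say
that $\theta$ holds in $\Sigma(X)$ of the names at these positions of $N(v)$.
Code a name by a node and a position. Two codes denote the same name iff a chain
of identifications between parents and children links them, and this is
MSO-definable. Sets of names are coded by tuples of sets of nodes. So $P_v(X)$
and each $P_v^j(X)$ are MSO formulas in $X$ and $v$ over the action tree.

By steadiness there is a $k$ such that $P_v^{k+1}(X)$ fails for all $v$ and all
finite $X$. We can find it by search, since the MSO theory of a regular tree is
decidable \cite{Rabin}. By Lemma~\ref{lem:diff}, it remains to provide, for each
$j\le k$, a flag $p_v$ that lies in $\Cl(X)$ iff $P^j_v(X)$ holds.

Mark each node with two bits $\epsilon,\mu$, saying whether it belongs to the
set and whether it is $v$. The \emph{state} of a node is the MSO theory of its
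marked subtree, up to the quantifier rank of the formula for $P^j_v(X)$. There
are finitely many states. By the composition theorem for MSO \cite{Mak}, the
state of $u$ is a computable function $\delta_u(\epsilon,\mu,\bar s)$ of its
marks and the states $\bar s=s_1,\dots,s_d$ of its children $u_1,\dots,u_d$.
This function, and the state $s_u$ of the unmarked subtree, are computable from
the shape of $u$.

Introduce flags $\In(u,s)$ and $\Out(u,s)$, held by $u$ and its parent. Add the
rule $\emptyset\Rightarrow\In(u,s_u)$, and the rule
$\emptyset\Rightarrow\Out(r,s)$ for each state $s$ that satisfies the formula.
For all $\epsilon$, $\bar s$ and $i$, add the following rules at $u$. The
premise $[e_u]$ is present iff $\epsilon=1$.
\begin{align*}
[e_u],\ (\In(u_l,s_l))_{l}
 &\Rightarrow\In(u,\delta_u(\epsilon,0,\bar s))\\
[e_u],\ (\In(u_l,s_l))_{l\ne i},\ \Out(u,\delta_u(\epsilon,0,\bar s))
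 &\Rightarrow\Out(u_i,s_i)\\
[e_u],\ (\In(u_l,s_l))_{l},\ \Out(u,\delta_u(\epsilon,1,\bar s))
 &\Rightarrow p_u
\end{align*}
As $X$ is finite, an upward induction shows that $\In(u,s)\in\Cl(X)$ iff some
subset of $X$ in the subtree of $u$ gives $u$ the state $s$. A downward
induction shows that $\Out(u,s)\in\Cl(X)$ iff some subset of $X$ outside that
subtree turns the state $s$ at $u$ into a satisfying state at the root. So
$p_v\in\Cl(X)$ iff $P^j_v(Y)$ holds for some $Y\subseteq X$. By monotonicity
this is equivalent to $P^j_v(X)$. The required network is the union of all these
networks.
\end{proof}

\subsection{Charts}

Fix a network. For a schedule, let $t(c)$ be the least $i$ with $c\in\Cl(X_i)$,
and put $t(c)=\infty$ if there is none. We retain only the local order of these
times.

\begin{definition}[chart]
A \emph{chart} gives each node $v$ a total preorder $\le_v$ on $K(v)$, with $0$
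least, $\infty$ greatest and $0<_v\infty$, such that adjacent nodes agree on
their shared flags. A flag is \emph{finite} if it is strictly below $\infty$. We
write $\le$ for the transitive closure of the union of the $\le_v$, and
$c\equiv d$ for $c\le d\le c$. The \emph{chart of a schedule} is given by
$c\le_v d$ iff $t(c)\le t(d)$.
\end{definition}

\begin{lemma}\label{lem:path}
Let $c\in K(u)$, $d\in K(v)$ and $c\le d$. If $u=u_0,\dots,u_m=v$ is the simple
path from $u$ to $v$, there is a chain
$c=c_0\le_{u_0}c_1\le_{u_1}\dots\le_{u_m}c_{m+1}=d$. In particular, $\le$
coincides with $\le_v$ on $K(v)$.
\end{lemma}
\begin{proof}
The nodes holding a flag are connected, so there is such a chain along some walk
from $u$ to $v$. Suppose $u_{i-1}=u_{i+1}$. Then this node shares both $c_i$ and
$c_{i+1}$ with $u_i$, so $c_i\le_{u_{i-1}}c_{i+1}$, and the detour can be
removed. A shortest such walk is therefore the simple path.
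\end{proof}

Call a flag \emph{supported} if it belongs to the least set with two properties.
First, the set contains $0$ and every $e_v$. Second, it contains $c$ whenever,
for some rule $P\Rightarrow c$ at a node $v$, all $d\in P$ are in the set and
satisfy $d\le_v c$.

\begin{lemma}[Chart Lemma]\label{lem:chart}
A chart is the chart of a schedule iff the following hold.
\begin{enumerate}
\item[(C1)] $e_r\le_r0$, and $c\le_v\max(P\cup\{0\})$ for every rule
$P\Rightarrow c$ at every $v$.
\item[(C2)] Every finite flag is supported.
\item[(C3)] If $e_v$ is finite and $e_u\equiv e_v$, then $u=v$.
\item[(C4)] If $e_v$ is finite, then $e_u\le e_v$ for only finitely many $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the chart of a schedule, $c\le d$ implies $t(c)\le t(d)$, and
$t(e_{v_i})=i$. This gives (C3) and (C4). Condition (C1) holds because $v_0=r$
and each $\Cl(X_i)$ is closed under the rules. Condition (C2) follows by
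induction on $t(c)$ and, for equal times, on the least height of a derivation of
$c$ from $X_{t(c)}$.

Now assume (C1)--(C4). The nodes $v$ with $e_v$ finite form a countable partial
order with least element $r$, in which each element has finitely many
predecessors. Enumerate them in any way. For each in turn, output the nodes
below or equal to it that have not yet been output, in an order compatible with
$\le$. This gives a schedule $v_0,v_1,\dots$ that extends the partial order.

If a rule $P\Rightarrow c$ supports $c$, then $c\equiv\max(P\cup\{0\})$ by (C1).
Also $0\equiv e_r$. By induction on support, every finite flag $c$ is thus
equivalent to some $e_{v_i}$. By (C3) the index is unique, and we call it
$t'(c)$. For the other flags put $t'(c)=\infty$. Then $c\le_v d$ implies
$t'(c)\le t'(d)$. Moreover $c<_v d$ implies $t'(c)<t'(d)$, since
Lemma~\ref{lem:path} excludes $c\equiv d$. So $t'$ induces the given chart.

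It remains to show $t'=t$. The set $\{c\mid t'(c)\le i\}$ contains $0$ and the
$e_v$ with $v\in X_i$, and it is closed under the rules by (C1). Hence it
contains $\Cl(X_i)$, so $t'\le t$. By induction on support, every finite $c$
lies in $\Cl(X_{t'(c)})$, so $t\le t'$.
\end{proof}

\section{Deciding Whether Agents Are Correct}

We use two known results. Emptiness of two-way alternating parity automata on
infinite trees is decidable in time $2^{\mathrm{poly}(m)}\cdot\mathrm{poly}(T)$,
where $m$ bounds the number of states, the number of priorities and the degree
of the trees, and $T$ is the size of the transition table \cite{Vardi}.
Entailment of a Boolean conjunctive query by a finite set of facts and guarded
existential rules is 2EXPTIME-hard \cite{CGK}. Such a rule has the form
$\forall\bar x\,(\beta\rightarrow\exists\bar z\,\alpha)$, where $\alpha$ and
$\beta$ are conjunctions of atoms and one atom of $\beta$ contains all of
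$\bar x$.

\begin{theorem}[Decidability]\label{thm:dec}
There is an algorithm that solves the verification problem for all guarded
agents and specifications whose tests are steady. Without tests, the problem is
2EXPTIME-complete.
\end{theorem}
\begin{proof}
Take the network of Lemma~\ref{lem:net}. By Lemma~\ref{lem:sched}, we must
decide whether some legal fair schedule violates the specification.

The chart of a schedule determines, at each $v$, the sequence
$\Cl(X_i)\cap K(v)$ up to stuttering. This sequence runs through the sets
$\{d\mid d\le_v c\}$ for finite $c$, in increasing order, and repeats the last
one forever. By Lemma~\ref{lem:net} we obtain the following.
\begin{itemize}
\item The schedule is legal iff, whenever $v\ne r$ and $e_v$ is finite, the
condition of $v$ is true on $\{c\mid c<_v e_v\}$.
\item It is fair iff, whenever $e_v$ is not finite, the condition of $v$ is
false on $\{c\mid c<_v\infty\}$.
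\item It satisfies $\forall\bar x\,(\Diamond g\rightarrow\chi)$ iff, at every
$v$, the implication holds on the local sequence for every tuple over $N(v)$.
Tuples that lie in no bag never satisfy $g$.
\item It satisfies $\stops$ iff finitely many $e_v$ are finite.
\end{itemize}

We construct a two-way alternating automaton that accepts the charts of the
violating schedules. The label of a node gives its preorder, its shape, the
shape of its parent and its place among the children. Dummy nodes make the
degree uniform. The correctness of the labels, the agreement of adjacent
preorders, (C1) and the first three items above are all checked by visiting
every node, carrying at most a few shapes or flag numbers.

For (C2), start a thread at every finite flag $c$. The thread moves
nondeterministically among the nodes holding $c$. It accepts if $c$ is $0$ or
some $e_v$. Otherwise it chooses a rule with conclusion $c$ whose premises are
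all at most $c$, and branches universally over these premises. Infinite threads
reject.

For (C3) and (C4), start a thread at every $v$ with $e_v$ finite, carrying the
flag $e_v$. It spreads along all simple paths from $v$. When it moves from $u$
to $u'$, it replaces its flag $c$ by a greatest flag $d\le_u c$ shared by $u$
and $u'$. There is one, because $0$ is shared. By Lemma~\ref{lem:path}, the flag
carried at $u$ is a greatest $d\in K(u)$ with $d\le e_v$. So the thread
recognises the nodes $u$ with $e_u\le e_v$. By remembering whether its flag has
strictly decreased, it also recognises those with $e_u\equiv e_v$, which settles
(C3).

By K\"onig's lemma, a set of nodes is finite iff every infinite simple path from
$v$ reaches a node beyond which the set has no members. The thread guesses such
a node on each path and verifies the guess. Postponing the guess forever
rejects. This checks (C4), and the same device checks $\stops$. Boolean
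combinations are handled by alternation and dualisation.

By Lemma~\ref{lem:chart}, the automaton accepts some tree iff the agent violates
the specification. Without tests it has exponentially many states, exponential
degree and a constant number of priorities. Its alphabet and transition table
can be produced in doubly exponential time. This gives the upper bound.

For the lower bound, take the given facts as $\Sigma_0$ and turn each guarded
rule into $\B\beta\rightarrow do(\ins(\exists\bar z\,\alpha))$. Any constants in
the rules or the query can be carried as extra arguments of all predicates. On
each fair trace, the union of the belief bases is the least Herbrand model of
the facts and the Skolemised rules. So the query $\psi$ is entailed iff the
agent satisfies $\Diamond\B\psi$.
\end{proof}

\section{Possible and Impossible Extensions of GOAL}

We now show that no test outside Theorem~\ref{thm:dec} can be allowed. A test
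that is not steady changes often, but the changes might need insertions at
scattered places, which a guarded action cannot reach. The first task is to
arrange them along a line.

\subsection{Blocks and Switches}

Fix a test $\theta(\bar x)$ and consider only its predicates. Relativise its
quantifiers to the names that occur in a fact or in $\bar x$, so that unused
names do not affect its value.

A \emph{block} is a finite structure with three disjoint lists of distinct
names: a \emph{common} list, and \emph{left} and \emph{right} lists of equal
length. The product $CD$ of two blocks with matching lengths identifies their
common lists, identifies the right list of $C$ with the left list of $D$, and
keeps all other names apart. Its facts are those of $C$ and of $D$. Its left
list comes from $C$ and its right list from $D$. The arguments $\bar a$ of
$\theta$ sit at fixed places of the common list, and $\theta(C)$ denotes the
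value of $\theta(\bar a)$ in $C$.

Let $[C]$ be the MSO theory of $C$ up to the quantifier rank of $\theta$, with
the listed names as constants. For lists of bounded length there are finitely
many theories. By the composition theorem \cite{Mak}, $[CD]$ depends only on
$[C]$ and $[D]$.

\begin{lemma}[Cutting Lemma]\label{lem:cut}
For all $w$ and $n\ge1$ there is an $M$ with the following property. Let $D$ be
a belief base of width at most $w$, let $\bar a$ be arguments for $\theta$, and
let $F\subseteq D$ have at least $M$ facts. Then the facts of $D$ can be
partitioned into blocks with $D=D_0D_1\cdots D_{n+1}$, up to unused names, such
that each of $D_1,\dots,D_n$ contains a fact of $F$. The common list contains
$\bar a$, and all lists have length at most $w+1+|\bar a|$.
\end{lemma}
\begin{proof}
Take a rooted binary tree decomposition in which the facts are assigned to
distinct leaves. Descend from the root, always to a child with the most facts of
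$F$ below it. At least $\log_2M$ of these steps leave a fact of $F$ behind. Cut
the tree at each such step. This divides $D$ into consecutive parts, each
meeting $F$. The names that occur on both sides of a cut lie in one bag. Call
these names, together with $\bar a$, the \emph{boundary} of the cut.

For large $M$, the sunflower lemma gives $n+1$ cuts whose boundaries have equal
size and pairwise intersect in one set $Z$. Keep only these cuts. A name outside
$Z$ lies in at most one remaining boundary, so it occurs in one part or in two
consecutive parts. Take $Z$ as the common list, and the boundaries without $Z$
as the left and right lists. Fill the two outermost lists with unused names.
\end{proof}

\begin{definition}[switch]
A \emph{switch} for $\theta$ consists of blocks $U,V$ and blocks
$C_0\subseteq C_1\subseteq C_2$, the latter three with the same names and lists,
such that
\[
[UC_2]=[U],\qquad[C_0V]=[V],\qquad\theta(UC_1V)\ne\theta(UV).
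\]
\end{definition}

For all $i,j\ge0$, a switch satisfies
\begin{equation}\label{eq:switch}
\theta(UC_2^iC_0^jV)=\theta(UV)\ne\theta(UC_2^iC_1C_0^jV).
\end{equation}
So an agent walking along a row of copies of $C_0$ can flip the test twice at
every copy, by inserting facts there and nowhere else.

\begin{lemma}[Switch Lemma]\label{lem:switch}
Every test that is not steady has a switch.
\end{lemma}
\begin{proof}
For some $w$, there are chains of bases of width at most $w$ along which an
instance of $\theta$ changes arbitrarily often. Take one with very many changes,
and refine it so that each step adds one fact. Let $D$ be its last member, and
let $F$ consist of the facts whose addition changes the test. Apply
Lemma~\ref{lem:cut}. For a part $E$ of $D$, write $E(t)$ for the same block with
only the facts present at time $t$. For $1\le i\le n$, choose a fact of $F$ in
$D_i$, added between times $t_i$ and $t_i+1$.

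By the Erd\H{o}s--Szekeres theorem, $t_i$ is monotone on a large set of indices.
Reading the product backwards if necessary, assume that it increases. Put
$P_i=D_0\cdots D_i$ and $Q_i=D_{i+1}\cdots D_{n+1}$. Colour each pair $i<j$ of
these indices by
\[
\bigl([P_i(t_j)],\ [Q_j(t_i)]\bigr).
\]
The number of colours is bounded in terms of $\theta$ and $w$. By Ramsey's
theorem, there are indices $h<i<m<j<k$ all of whose pairs have the same colour.
Put $C=D_{i+1}\cdots D_j$ and
\[
U=P_i(t_m),\qquad V=Q_j(t_m),\qquad C_0=C(t_h),\qquad C_2=C(t_k).
\]
Then
\begin{align*}
[UC_2]&=[P_i(t_k)\,C(t_k)]=[P_j(t_k)]=[U],\\
[C_0V]&=[C(t_h)\,Q_j(t_h)]=[Q_i(t_h)]=[V].
\end{align*}
The fact added after time $t_m$ belongs to $C$. So $U\,C(t_m)\,V$ and
$U\,C(t_m+1)\,V$ are consecutive members of the chain, and $\theta$ differs on
them. On one of them it therefore differs from $\theta(UV)$. Let $C_1$ be the
middle block of that one. Since $t_h<t_m<t_k$, we have
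$C_0\subseteq C_1\subseteq C_2$.
\end{proof}

\subsection{Extensions That Destroy Decidability}

Recall from \cite{GOAL} that $\drop(\phi)$ removes the goals that entail $\phi$.
For a fact $p$, the action $\del(p)$ removes $p$ from the belief base.

\begin{lemma}\label{lem:und}
Verification of the single specification
$\Box\neg(\B\,\p{Fin}_1\wedge\B\,\p{Fin}_2)$ is undecidable for guarded agents
with any one of the following additions:
\begin{enumerate}
\item[(a)] actions $\drop(p)$ for three nullary predicates $p$;
\item[(b)] actions $\del(p)$ for three nullary predicates $p$;
\item[(c)] three copies, on disjoint predicates, of any fixed test that is not
steady.
\end{enumerate}
\end{lemma}
\begin{proof}
We reduce from Post's correspondence problem for pairs $(u_i,v_i)$ of non-empty
binary words \cite{Post}. Pad all words with blanks to a common length $L$.

\emph{Building a row.} The agent first builds a row of cells. The label $(i,l)$
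of a cell stands for the $l$-th symbol of $u_i$ on track 1 and of $v_i$ on track
2. The first label is some $(i,1)$. For $l<L$, the label $(i,l)$ is followed by
$(i,l+1)$. The label $(i,L)$ is followed by some $(i',1)$ or by the end of the
row. A cell is a fact $\p{Cell}(c,\bar y)$ with a new name $c$, and a fact
$\p{Link}$ holds the arguments of two consecutive cells. An initial fact of the
same form marks the start. Every action that extends or ends the row at $c$
requires $\neg\B\,\p{Used}(c)$ and inserts $\p{Used}(c)$, so the row cannot
branch.

\emph{Reading it.} Once the row has ended, two heads start at its first cell.
Head $h$ is at stage $s$ of cell $c$ when
$\B\,\p{At}_{h,s}(c)\wedge\neg\B\,\p{Past}_{h,s}(c)$ holds. A move inserts, in
one action, the $\p{Past}$ fact of the current stage and the $\p{At}$ fact of
the next. The parameters of every action are those of one $\p{Cell}$ or
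$\p{Link}$ fact, so the agent is guarded.

The heads use three signals, initially down. Head 1 can raise and lower $S_0$
and $S_1$, and head 2 can raise and lower $A$. Head $h$ reads track $h$ and
skips blanks. On a letter $\sigma$ the heads do the following.
\begin{quote}
Head 1: raise $S_\sigma$; wait until $A$ is up; lower $S_\sigma$; wait until $A$
is down.\\
Head 2: wait until $S_\sigma$ is up; raise $A$; wait until $S_\sigma$ is down;
lower $A$.
\end{quote}
After the last cell, head $h$ inserts $\p{Fin}_h$. Each change of a signal is
awaited by the head that makes the next change. By induction on $k$, the heads
therefore handle their $k$-th letters together, and they get past them iff the
letters agree. So both heads can finish iff the two tracks spell the same word.
Since finite prefixes extend to fair traces, the specification fails iff the
instance has a solution.

\emph{The signals.} Raising or lowering takes two conditional actions for the
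same stage. One changes the signal, and the other moves on once the signal has
the intended value. In case (a), a signal is $\G p$, for a predicate $p$ that is
never inserted. It is raised by $\adopt(p)$ and lowered by $\drop(p)$. In case
(b), it is $\B p$, changed by $\ins(p)$ and $\del(p)$.

In case (c), take a switch from Lemma~\ref{lem:switch} and use one copy of the
predicates for each signal. The arguments $\bar y$ of a cell list the names of a
copy of $C_0$. Each cell inherits the common list, takes the right list of its
predecessor as its left list, and creates its other names. For all three
signals, the initial base contains $U$, a new cell inserts $C_0$, and ending the
row inserts $V$. The start fact supplies the common and right lists of $U$.

A signal is up when its copy of $\theta(\bar a)$ differs from $\theta(UV)$.
Every action can test this, because $\bar a$ lies in the common list. A head
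raises a signal by inserting $C_1$ at its cell and lowers it by inserting $C_2$.
On leaving a cell it inserts $C_2$ there for all its signals. The facts of each
signal thus always form one of the two products in (\ref{eq:switch}), and the
signal has the intended value.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $\Theta$ be a class of tests closed under injective renaming of predicates.
There is an algorithm that solves the verification problem for all guarded
agents and specifications with tests from $\Theta$ if and only if every test in
$\Theta$ is steady.
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:dec} and Lemma~\ref{lem:und}(c).
\end{proof}

Guards cannot be given up either. Without them, the reduction at the end of the
proof of Theorem~\ref{thm:dec} applies to arbitrary existential rules, whose
entailment problem is undecidable \cite{BV}.

\subsection{First-Order Tests}

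A \emph{belief condition with comparisons} is a test $\exists\bar z\,\alpha$,
where $\alpha$ is a conjunction of atoms, equalities and inequalities, and each
variable of $\bar z$ occurs in an atom. We show that the steady first-order
tests reduce to these.

We need Hanf's locality theorem in the following form \cite[Chapter~4]{Libkin}.
For every first-order sentence there is a radius $\rho$ such that two finite
relational structures agree on the sentence whenever some bijection between them
preserves the isomorphism types of $\rho$-neighbourhoods.

Call a fact of $D$ \emph{critical} for $\theta(\bar a)$ if removing it from $D$
changes the value of $\theta(\bar a)$.

\begin{lemma}\label{lem:crit}
Let $\theta$ be first-order and steady. For every $w$ there is an $M$ such that,
for all $\bar a$, every base of width at most $w$ has fewer than $M$ critical
facts.
\end{lemma}
\begin{proof}
Suppose not. Apply Lemma~\ref{lem:cut} to a base $D$ with very many critical
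facts, and define $P_i$ and $Q_i$ as in Lemma~\ref{lem:switch}. There are $i<j$
with $[P_i]=[P_j]$ and $[Q_i]=[Q_j]$. Put $U=P_i$, $C=D_{i+1}\cdots D_j$ and
$V=Q_j$, so that $[UC]=[U]$ and $[CV]=[V]$. Let $C_-$ be $C$ without one of its
critical facts. For all $k,l\ge0$ we have
\begin{equation}\label{eq:defect}
\theta(UC^kV)=\theta(D)\ne\theta(UC^kC_-C^lV).
\end{equation}

Choose a large $m$. A \emph{ring} is $C^m$ with its right list identified with
its left list. A \emph{damaged ring} has $C_-$ in place of one copy of $C$. Let
$E_k$ consist of $UC^mV$ and $k$ rings, sharing only the common list. Let $E_k'$
have one damaged ring in addition. Then
\[
E_0\subseteq E_0'\subseteq E_1\subseteq E_1'\subseteq\cdots .
\]
These bases have bounded width. Indeed, a ring is decomposed by bags that hold
the names of its first block and of one further block. We claim that
\[
\theta(E_k)=\theta(UC^{m(k+1)}V),\qquad
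\theta(E_k')=\theta(UC^mC_-C^{m(k+1)-1}V).
\]

To see this, remove the common names from all four structures. Record the facts
that involve them by new predicates, one for each way of filling argument places
with common names. Facts on common names alone are the same in all four
structures. So $\theta(\bar a)$ becomes one first-order sentence about the
remaining names, independent of $m$ and $k$. Let $\rho$ be its radius, and take
$m\ge4\rho+12$.

Every remaining name belongs to one block or to two consecutive blocks. Assign a
shared name to the block in whose right list it lies. The
$\rho$-neighbourhood of a name is then determined by its place in its block and
by the \emph{window} of blocks at distance at most $\rho+2$. On the two sides of
each claimed equation, the windows containing $U$, $V$ or $C_-$ correspond one
to one. All other windows consist of copies of $C$ only, and both sides have the
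same number of blocks. This gives the bijection required by Hanf's theorem, and
the claim follows.

By (\ref{eq:defect}), $\theta$ changes at every step of the chain. This
contradicts steadiness.
\end{proof}

\begin{theorem}[Maximality of mental state formulas]\label{thm:fo}
For a first-order test $\theta$, the following are equivalent.
\begin{enumerate}
\item[(i)] Verification is decidable for guarded agents and specifications whose
tests are renamed copies of $\theta$.
\item[(ii)] $\theta$ is steady.
\item[(iii)] For every $w$, the test $\theta$ is equivalent, on belief bases of
width at most $w$, to a Boolean combination of belief conditions with
comparisons.
\end{enumerate}
\end{theorem}
\begin{proof}
Statements (i) and (ii) are equivalent by Theorem~\ref{thm:dich}. A belief
condition with comparisons changes at most once along a chain, so (iii) implies
(ii).

Assume (ii), fix $w$, and take $M$ from Lemma~\ref{lem:crit}. Let $S\subseteq D$
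be bases of width at most $w$. Choose a minimal $D'$ with
$S\subseteq D'\subseteq D$ on which $\theta(\bar a)$ has the same value as on
$D$. Every fact of $D'\setminus S$ is critical in $D'$, so $|D'|\le|S|+M$.

Regard $\theta(\bar a)$ as a property of finite sets of facts, and form
$\theta^j$ as in Lemma~\ref{lem:diff}. Suppose that
$\Sigma_1\subseteq\dots\subseteq\Sigma_j$ witnesses $\theta^j$ in a base of
width at most $w$. Shrink $\Sigma_1,\dots,\Sigma_j$ in turn as above, taking for
$S$ first the empty set and then the previously shrunk set. This gives a witness
with at most $jM$ facts.

Up to isomorphism there are finitely many such witnesses together with their
tuples $\bar a$. Containing a copy of a given one is a belief condition with
comparisons: list its facts, and state which of its names and arguments are equal
and which are distinct. So, at width at most $w$, each $\theta^j$ is a finite
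disjunction of such conditions. By steadiness, some $\theta^{k+1}$ always fails
at this width. Lemma~\ref{lem:diff} now gives (iii).
\end{proof}

The belief bases of a guarded agent have a width bounded by the size of its
bags, which does not depend on its tests. Hence every steady first-order test in
a guarded agent can be replaced as in (iii) without changing any trace.

\section{Conclusion}

Parameters, object creation and guarded quantifiers can be added to GOAL while
keeping verification under weak fairness decidable, provided that actions are
guarded, beliefs only grow and commitment is blind. In this setting, steadiness
is the exact condition on further monadic second-order tests. Among first-order
tests it admits, at each width, only Boolean combinations of belief conditions
with comparisons. Beyond first-order logic it admits every monotone test,
including recursive ones such as reachability.

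The positive results do not cover agents that revise their beliefs, and
Lemma~\ref{lem:und} shows that unrestricted retraction of three propositions is
already too much. Steadiness is a semantic condition, which our algorithm
assumes and does not check. Two natural next questions are which disciplined
forms of $\drop$ preserve decidability, and whether the charts used here can be
turned into correctness proofs in the style of Hoare logic.

\end{document}
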